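# A Variance Floor for Weighted Ensemble with Fixed Bins and Frequent Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted ensemble for a smooth elliptic diffusion on a torus, with fixed Lipschitz bins, equal weights inside each bin, and time $\tau$ between selection steps. The allocation is uniform, or is the variance-optimal one when that differs from proportional allocation. We show that, for at least one of finitely many fixed observables, the variance of time averages stays above a constant independent of the particle number $N$, as long as $N_0\le N\le c\tau^{-1/6}$. For two smooth bins and uniform allocation, we identify the limit $\tau\to0$. For each large $N$, the estimated bin probability has the asymptotic variance of a single trajectory, which is $N$ times that of direct Monte Carlo. Both results hold for every unbiased resampling scheme inside the bins.

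*Keywords:* Weighted ensemble, resampling, variance lower bound, continuous-time limit, steady state

## 1. Introduction

Weighted ensemble [1, 8, 10] estimates steady-state averages by running weighted copies of a Markov process. At regular times the copies are sorted into bins and resampled, and each bin keeps its total weight. Aristoff [1] proved an ergodic theorem for the method. He also gave exact variance formulas, which suggest a particle allocation that should improve on direct Monte Carlo.

Webber, Aristoff and Simpson [9] found the best variance constant. For a fixed Markov kernel, their lower bound is of order $1/N$, and it can be approached as $N\to\infty$. The review [2] evaluates this constant for Brownian dynamics as the time $\tau$ between selections tends to zero. There, $N\to\infty$ is taken first.

This article concerns small $\tau$ with $N$ fixed or growing slowly. Aristoff and Zuckerman [3, Section 4.1] argue that, with residual resampling, frequent selection should not harm the variance. Their argument assumes that trajectories change bins finitely often in finite time. An elliptic diffusion does not have this property.

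Two related results point in opposite directions. Hairer and Weare [7] showed that repeated splitting and killing along a diffusion path can make the variance of diffusion Monte Carlo blow up as the time step shrinks. This is the closest precedent for the mechanism below, although conservation of weight rules out blow-up in weighted ensemble. On the other hand, Chopin, Singh, Soto and Vihola [5] showed that particle filters have stable continuous-time limits if the resampling scheme is well chosen.

Our first result is that no choice of resampling scheme rescues weighted ensemble with fixed bins and the standard allocations. Until $N$ reaches a power of $1/\tau$, the variance of some observable has a floor that does not depend on $N$. So the $O(1/T)$ variance bound of [1] cannot be improved by a factor that vanishes as $N\to\infty$ uniformly in $\tau$.

Our second result gives the exact limit for two smooth bins, uniform allocation and large $N$. Nearly all the weight lies in one bin at nearly all times, and the ensemble estimates the bin probabilities only as well as one particle does.

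The cause is rounding. One particle crossing a boundary changes the common weight in a bin, so the weight of every distant group in that bin must be randomly rounded. There are at least of order $\tau^{-1/2}$ opportunities for this per unit time, but a smooth observable can absorb only a bounded amount of variance per unit time. A well spread ensemble therefore cannot persist.

Section 2 describes the method and Section 3 states the theorems. Section 4 compares with direct Monte Carlo and gives an example. Section 5 contains the proofs.

## 2. Description of the method

Let $X$ be a diffusion on the torus $\mathbb T^d$ with generator $\mathcal L$, semigroup $P_t$ and stationary law $\mu$. Put $K=P_\tau$, where $0<\tau\le1$. The *bins* form a fixed finite partition of $\mathbb T^d$.

At step $t$, the parents $\xi_t^i$ have weights $\omega_t^i$ and the children $\hat\xi_t^i$ have weights $\hat\omega_t^i$. Write
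$$\eta_t=\sum_{i=1}^N\omega_t^i\delta_{\xi_t^i},\qquad \hat\eta_t=\sum_{i=1}^N\hat\omega_t^i\delta_{\hat\xi_t^i},\qquad \omega_t(u)=\eta_t(u).$$
Let $\mathcal F_t$ and $\hat{\mathcal F}_t$ contain all information up to just before and just after the $t$-th selection. The allocation at step $t$ is $\mathcal F_t$-measurable.

**Algorithm 1.** Start from any $N$ particles with positive weights of total $1$. For $t\ge0$:

1. Give each occupied bin $u$ a number $N_t(u)\ge1$ of children, with $\sum_uN_t(u)=N$.
2. Choose the children in $u$ as copies of parents in $u$. Given $\mathcal F_t$, the bins are treated independently, and parent $i$ has $N_t(u)\omega_t^i/\omega_t(u)$ children on average.
3. Give every child in $u$ the weight $\omega_t(u)/N_t(u)$.
4. Run the children independently for time $\tau$, keeping their weights, to obtain the next parents.

The estimate of $\mu(f)$, and its variance normalized by physical time, are
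$$\theta_T(f)=\frac1T\sum_{t=0}^{T-1}\eta_t(f),\qquad \sigma_T^2(f)=T\tau\operatorname{Var}\theta_T(f).$$

### 2.1. Algorithm details and remarks

- With multinomial sampling in step 2, this is the algorithm of [1] with spatial bins.
- Step 2 also covers residual, stratified and systematic sampling, with any ordering of the particles. The scheme may use the entire past and full knowledge of the dynamics.
- Step 3 is essential. We make no claim about split-and-merge variants that leave unequal weights in a bin.

## 3. Main results

### 3.1. Variance floor

**Assumption 1.** The generator $\mathcal L$ is uniformly elliptic with smooth coefficients. There are at least two bins, and each is, up to boundary points, a nonempty open set with Lipschitz boundary.

We consider target proportions $\alpha_u(\eta)$ of two kinds. Either $\alpha$ is a constant positive probability vector, or
$$\alpha_u(\eta)=\frac{\sqrt{\eta(u)\,\eta(V1_u)}}{\sum_v\sqrt{\eta(v)\,\eta(V1_v)}},\tag{1}$$
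where $V\ge0$ is a fixed continuous function with $\mu(V1_u)>0$ for all $u$. Formula (1) is the optimal allocation of [1, Section 4] and [3], with $V$ playing the role of the local mutation variance per unit time.

**Assumption 2.** There is a constant $\Lambda$ such that $|N_t(u)-N\alpha_u(\eta_t)|\le\Lambda$ whenever all bins are occupied and $\alpha(\eta_t)$ is defined. In addition, at least one of the following holds:

- (a) the numbers $\lambda_u=\mu(u)/\alpha_u(\mu)$ are not all equal;
- (b) the allocation is one fixed vector whenever all bins are occupied.

Condition (a) says that the allocation really performs importance sampling. Condition (b) covers the usual uniform allocation for any bins.

**Theorem 1 (Variance floor).** *Under Assumptions 1 and 2, there are smooth functions $f_1,\dots,f_k$ and constants $c,N_0>0$, depending only on the diffusion, the bins, $\alpha$ and $\Lambda$, with the following property. If $N_0\le N\le c\tau^{-1/6}$, then for every resampling scheme and every initial condition,*
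$$\liminf_{T\to\infty}\ \max_{j\le k}\ \sigma_T^2(f_j)\ge c .$$

### 3.2. Collapse to one trajectory

For bounded $f$, set $h=\tau\sum_{k\ge0}K^k(f-\mu(f))$. One trajectory observed at intervals $\tau$ has normalized asymptotic variance
$$s_\tau^2(f)=\mu\big((f-\mu(f))(h+Kh)\big).$$
For the indicator of a bin, $s_\tau^2$ tends as $\tau\to0$ to the continuous-time asymptotic variance, which is positive.

**Theorem 2 (Collapse).** *Under Assumption 1, suppose there are two bins $A,B$ with a smooth common boundary. Whenever both are occupied, let them receive fixed numbers $n_A,n_B$ of children, with $|n_A-n_B|\le1$. There is $N_0$, depending only on the diffusion and the bins, such that for $N\ge N_0$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[\omega_t(A)\omega_t(B)]\le C_N\tau^{1/180},\tag{2}$$
$$\limsup_{T\to\infty}\big|\sigma_T^2(1_B)-s_\tau^2(1_B)\big|\le C_N\tau^{1/180}.\tag{3}$$
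*The constant $C_N$ does not depend on $\tau$, the resampling scheme or the initial condition.*

We have not optimized the exponents. Theorem 1 does not say which $f_j$ has large variance, and we do not identify the limit for three or more bins.

## 4. Comparison to direct Monte Carlo

With $N$ independent particles, $\sigma_T^2(f)\to s_\tau^2(f)/N$. In the range of Theorem 1, weighted ensemble therefore loses a factor of order $N$ on some $f_j$. In Theorem 2, the loss on $1_B$ tends to exactly $N$ as $\tau\to0$.

Some hypothesis on the allocation is needed. If the weights start equal and each parent is copied once, Algorithm 1 is direct Monte Carlo.

Some upper bound on $N$ is also needed. For uniform allocation and multinomial sampling, the variance formulas of [1] give
$$\limsup_{T\to\infty}\sigma_T^2(f)\le \frac{C\|f\|_\infty^2}{N\tau},$$
because $\sum_{k<m}K^kf$ has oscillation at most $C\|f\|_\infty/\tau$ for every $m$. The ensemble size needed to remove the floor thus lies between the orders $\tau^{-1/6}$ and $\tau^{-1}$.

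### 4.1. Example

Take Brownian motion on $\mathbb R/\mathbb Z$, with $B=(0,\frac12)$ and $A$ its complement. The continuous-time Poisson solution for $1_B$ has derivative $\frac14-x$ on $B$, so
$$s_\tau^2(1_B)\to2\int_0^{1/2}\left(\tfrac14-x\right)^2dx=\frac1{48}.$$
Independent particles put $N/2$ particles in each bin on average, and have limiting variance $1/(48N)$. Weighted ensemble merely enforces this even split whenever both bins are occupied. Its limiting variance is $1/48$, for every $N\ge N_0$ and every resampling scheme.

## 5. Derivations

### 5.1. Notation

Put $\varepsilon=\sqrt\tau$, and let $\|\cdot\|$ be the supremum norm. Constants $c,C$ do not depend on $N$, $\tau$ or the resampling scheme. Constants $c_N,C_N$ may depend on $N$. We write
$$\langle Y_t\rangle=\frac1T\sum_{t<T}\mathbb EY_t,$$
and $o(1)$ refers to $T\to\infty$ with $\tau$ and $N$ fixed.

We use the following standard consequences of Assumption 1.

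- For $t\le1$, the transition density has Gaussian upper and lower bounds [4], and $\mathbb P_x(\sup_{s\le t}|X_s-x|\ge r)\le Ce^{-cr^2/t}$.
- The law $\mu$ has a smooth positive density, and $\|P_tg-\mu(g)\|\le Ce^{-ct}\|g\|$.
- A ball of small radius $r$ centered in $\bar u$ meets $u$ in volume at least $cr^d$.
- A ball of radius $r\ge\varepsilon$ meets the $\varepsilon$-neighborhood of $\partial u$ in volume at most $C\varepsilon r^{d-1}$.

We also use unbiasedness [1, 10]. Let $H$ be a bounded functional of a path of duration $k\tau$, and let $H^i$ be its value on the ancestral path of $\xi_{t+k}^i$ since step $t$. Induction with the mean in step 2 gives
$$\mathbb E\Big[\sum_i\omega_{t+k}^iH^i\,\Big|\,\hat{\mathcal F}_t\Big]=\sum_i\hat\omega_t^i\,\mathbb E_{\hat\xi_t^i}[H].\tag{4}$$
In particular, $\langle\eta_t(g)\rangle=\langle\hat\eta_t(g)\rangle=\mu(g)+o(1)$.

### 5.2. The variance budget

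Define the martingale differences $d_t(g)=\eta_{t+1}(g)-\eta_t(Kg)$, and put $Q_T(g)=\tau^{-1}\langle d_t(g)^2\rangle$. Then $\sqrt{Q_T}$ is a seminorm.

**Lemma 1.** *For bounded $f$, smooth $g$ and $T\tau\ge1$,*
$$\sigma_T^2(f)=Q_T(h)+o(1)=\big\langle\eta_t(f-\mu(f))\,\eta_t(h+Kh)\big\rangle+o(1),\tag{5}$$
$$\sqrt{Q_T(g)}\le\|g\|+\|\mathcal Lg\|,\tag{6}$$
$$\big\langle(\hat\eta_t(g)-\eta_t(g))^2\big\rangle\le2\tau\|g\|\,\mu(|\mathcal Lg|)+o(1).\tag{7}$$

*Proof.* We have $\mathbb Ed_t(g)^2=\mathbb E\eta_{t+1}(g)^2-\mathbb E\eta_t(Kg)^2$. Summing over $t$ gives, for any bounded $g$,
$$\big|\tau Q_T(g)-\langle\eta_t(g-Kg)\,\eta_t(g+Kg)\rangle\big|\le\|g\|^2/T.$$
Since $Kg-g=\int_0^\tau P_s\mathcal Lg\,ds$, this proves (6). Since $h-Kh=\tau(f-\mu(f))$, it also proves the second equality in (5). The first follows from
$$T\tau\big(\theta_T(f)-\mu(f)\big)=\sum_{t<T}d_t(h)+\eta_0(h)-\eta_T(h).$$

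For (7), orthogonality of the mutation and selection increments gives
$$\mathbb E(\hat\eta_{t+1}(g)-\eta_{t+1}(g))^2\le\mathbb E\hat\eta_{t+1}(g)^2-\mathbb E\hat\eta_t(Kg)^2.$$
The time average of the right side is at most $2\|g\|\mu(|g-Kg|)+o(1)$. Invariance of $\mu$ gives $\mu(|g-Kg|)\le\tau\mu(|\mathcal Lg|)$. ∎

### 5.3. Proof of the variance floor

Under Assumption 2(a), let $U$ be the union of the bins with the largest $\lambda_u$. Otherwise, let $U$ be any one bin. Let $\ell$ be the indicator of $\{x\notin U:\operatorname{dist}(x,U)\le\varepsilon\}$. The facts in Section 5.1 give, for small $\tau$,
$$\mu(\ell)\ge c\varepsilon,\qquad \sum_{0\le k\le1/\tau}\|K^k\ell\|\le1+C\sum_{1\le k\le1/\tau}k^{-1/2}\le C/\varepsilon.\tag{8}$$

In each bin $u$, fix a ball $B(x_u,3r)\subset u$, with $r$ to be chosen. Divide $B(x_u,2r)\setminus B(x_u,r)$ into $2N$ shells of equal thickness. Let $g_{u,m}$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the region enclosed by the $m$-th shell and $0$ beyond that shell. We can arrange $\mu(|\mathcal Lg_{u,m}|)\le CN$. By (7),
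$$D_t:=\sum_{u,m}\big(\hat\eta_t(g_{u,m})-\eta_t(g_{u,m})\big)^2\quad\text{satisfies}\quad\langle D_t\rangle\le C\tau N^2+o(1).\tag{9}$$

Call step $t$ *regular* if both $\eta_t$ and $\hat\eta_t$ are within Wasserstein distance $\delta$ of $\mu$.

**Lemma 2.** *One can choose $r,\delta,N_0$ so that the following holds for small $\tau$ and $N_0\le N\le1/\varepsilon$. If step $t$ is regular and $\hat\eta_t(\ell)>0$, then $\mathbb E[D_{t+1}\mid\hat{\mathcal F}_t]\ge c/N$.*

*Proof.* Pick a child with $\ell=1$. It has some weight $w$, lies in a bin $v$ outside $U$, and is within $\varepsilon$ of a bin $u\subset U$.

With probability at least $1/2$, all other children move by at most $\sqrt\varepsilon$. Condition on such moves. The chosen child has probability at least $c$ of each of two types of outcome. In both it moves by at most $2\varepsilon$. In type 0 it ends in $v$, and in type 1 it ends in $u$.

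The measure $\eta_{t+1}$ is then within $2\delta$ of $\mu$. The boundaries of the bins and balls are $\mu$-null. So their masses, and the vector $\alpha$, are as close as we wish to their values under $\mu$ when $\delta$ is small.

The new weight of $u$ is $\Omega$ in type 0 and $\Omega+w$ in type 1, where $\Omega$ is fixed by the conditioning. Take any outcome of each type, and let $n_0,n_1$ be allocations to $u$ permitted in them. The two measures differ by moving mass $w\le C/N$. Near $\mu$, the map $\alpha$ is Lipschitz in total variation, so $|n_1-n_0|\le C$.

For small $\delta$ and large $N_0$, the number $n_0w/\Omega$ is close to $\lambda_v/\lambda_u$. Under (a), this ratio lies strictly between $0$ and $1$. Otherwise it equals $1$, and $n_1=n_0$. In both cases
$$c\le|n_1-n_0-n_0w/\Omega|\le C,$$
with constants independent of $r$.

At least $N$ shells of $u$ contain no particle, and they are the same in both types. Fix one, and put $Z=\eta_{t+1}(g_{u,m})$. The expected number of children enclosed by it is $x_0=n_0Z/\Omega$ or $x_1=n_1Z/(\Omega+w)$. We have
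$$x_1-x_0=\frac Z{\Omega+w}\Big(n_1-n_0-\frac{n_0w}\Omega\Big).$$
Choose $r$ small, and then $\delta$ small enough that $\frac12\mu(B(x_u,r))\le Z\le2\mu(B(x_u,2r))$. This gives $c_1\le|x_1-x_0|\le\frac12$ for a constant $c_1>0$.

It follows that, for one of the two types, every possible expected count is at least $c_1/2$ away from the integers. The actual count is an integer, and each child in $u$ weighs at least $c/N$. So this shell contributes at least $c/N^2$ to the conditional mean of $D_{t+1}$. Summing over the empty shells finishes the proof. ∎

*Proof of Theorem 1.* Choose finitely many smooth $\chi_j$ with $\mu(\chi_j)=0$, and $\delta'>0$, so that $\max_j|\eta(\chi_j)|\le\delta'$ puts $\eta$ within $\delta$ of $\mu$. Let $\mathcal G$ be the set of all $P_s\chi_j$ with $s\ge0$.

Suppose that, along a sequence $T\to\infty$, we have $Q_T(g)\le\zeta$ for all $g\in\mathcal G$, where $\zeta$ is a small constant. Expanding $\eta_t(\chi_j)$ in martingale differences and using (6),
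$$\langle\eta_t(\chi_j)^2\rangle\le\tau\sum_{k\ge0}Q_T(K^k\chi_j)+o(1)\le\tau\sum_{k\ge0}\min(\zeta,Ce^{-ck\tau})+o(1)\le C\sqrt\zeta+o(1).$$

Let $M=\lceil b/\tau\rceil$ for a small constant $b$. Let $E_t$ be the event that some step in $[t,t+M)$ is not regular. Over this window, $\eta_s(\chi_j)-\eta_t(\chi_j)$ and $\hat\eta_s(\chi_j)-\eta_t(\chi_j)$ differ by at most $Cb$ from a martingale. That martingale is obtained by splitting each $d_s(\chi_j)$ into its selection and mutation parts. Take $Cb\le\delta'/3$. The inequalities of Chebyshev and Doob give
$$\langle1_{E_t}\rangle\le C\sqrt\zeta+o(1).$$

Put $L_t=\sum_{t\le s<t+M}\hat\eta_s(\ell)$. By (4) and (8), every tail of this sum has conditional mean at most $C/\varepsilon$. Expanding the square gives $\mathbb EL_t^2\le C/\varepsilon^2$. By Cauchy–Schwarz,
$$\langle\hat\eta_t(\ell)1_{\{t\text{ not regular}\}}\rangle\le M^{-1}\langle L_t1_{E_t}\rangle+o(1)\le C\varepsilon\zeta^{1/4}+o(1).$$

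Fix $\zeta$ so that $C\varepsilon\zeta^{1/4}\le\mu(\ell)/2$, which (8) allows uniformly in $\tau$. Since $\hat\eta_t(\ell)\le1$, Lemma 2 applies at an average fraction at least $c\varepsilon$ of the steps. Comparing with (9) gives $c\varepsilon/N\le C\tau N^2$, that is, $N\ge c\tau^{-1/6}$.

Now let $N_0\le N\le c'\tau^{-1/6}$ with $c'$ small. This also forces $\tau$ to be small. We have shown that $\sup_{\mathcal G}Q_T>\zeta$ for all large $T$.

The set $\mathcal G$ is totally bounded in the norm $\|g\|+\|\mathcal Lg\|$. By (6), it contains a fixed finite set $g_1,\dots,g_k$ with $\max_jQ_T(g_j)\ge\zeta/2$ for all large $T$.

Put $f_j=-\mathcal Lg_j$. Then $h_j=\tau\sum_{n\ge0}K^nf_j$ is a Riemann sum for $g_j=\int_0^\infty P_sf_j\,ds$, with error $O(\tau)$ in the same norm. Thus $\max_jQ_T(h_j)\ge\zeta/4$, and (5) completes the proof. ∎

### 5.4. A potential for two bins

From now on we are in the setting of Theorem 2. We take $N$ large, and then $\tau$ small depending on $N$. Larger values of $\tau$ are absorbed in $C_N$.

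Let $\Gamma$ be the common boundary, and let $\rho(x)$ be the mean time to hit $\Gamma$ from $x$. Off $\Gamma$ we have $\mathcal L\rho=-1$. By elliptic regularity and Hopf's lemma [6], $\rho$ is smooth up to $\Gamma$ on each side and comparable to $\operatorname{dist}(\cdot,\Gamma)$. Moreover $|\nabla\rho|\ge c$ near $\Gamma$.

Fix
$$\beta=\tfrac{29}{30},\qquad a=\tfrac1{15}.$$
By the chain rule,
$$\mathcal L\rho^\beta\le-c\rho^{\beta-2}\quad\text{off }\Gamma.\tag{10}$$
Let $P_t^\circ$ be the semigroup killed on $\Gamma$, and let $p(x)$ be the probability of hitting $\Gamma$ by time $\tau$. Then $p\le Ce^{-c\rho^2/\tau}$ and $\mu(p)\le C\varepsilon$.

For a measure $\nu$ of mass at most $1$, define
$$F(\nu)=\int_0^\infty z^{\beta-1}\Big(\nu(\varphi_z)-\tfrac14\nu(\varphi_z)^2\Big)dz,\qquad\varphi_z=\min(\rho/z,1).$$
With $\eta^A,\eta^B$ the restrictions of $\eta$ to the bins, our potential is
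$$\Phi(\eta)=F(\eta^A)F(\eta^B).$$

Put $\kappa=1/\beta+1/(1-\beta)$, so that $\int_0^\infty z^{\beta-1}\varphi_z\,dz=\kappa\rho^\beta$. The function $x-x^2/4$ is concave, with slope in $[\frac12,1]$ on $[0,1]$. Hence $F$ is concave and increasing, and
$$\tfrac\kappa2\nu(\rho^\beta)\le F(\nu)\le\kappa\nu(\rho^\beta),\qquad F(\nu+\nu')\le F(\nu)+\kappa\nu'(\rho^\beta).\tag{11}$$
Also $P_t^\circ\varphi_z\le\varphi_z$, and (10) gives $P_t^\circ\rho^\beta\le e^{-ct}\rho^\beta$. Therefore, for $t\le1$,
$$F(\nu P_t^\circ)\le F(\nu)-\tfrac\kappa2\nu(\rho^\beta-P_t^\circ\rho^\beta)\le(1-ct)F(\nu).\tag{12}$$

**Lemma 3.** *(i) We have $\mathbb E[\Phi(\hat\eta_t)\mid\mathcal F_t]\le\Phi(\eta_t)-G_t$, where*
$$G_t=\tfrac14F(\eta_t^A)\int_0^\infty z^{\beta-3}\operatorname{Var}\big(\hat\eta_t^B(\rho\wedge z)\mid\mathcal F_t\big)\,dz.$$
*The same holds with $A$ and $B$ exchanged.*

*(ii) Let $J$ be the part of $\eta_{t+k}(\rho^\beta)$ carried by particles whose ancestral path has hit $\Gamma$ since step $t$. Then*
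$$\mathbb E[\Phi(\eta_{t+k})\mid\hat{\mathcal F}_t]\le F(\hat\eta_t^AP_{k\tau}^\circ)F(\hat\eta_t^BP_{k\tau}^\circ)+\kappa^2\,\mathbb E[J\eta_{t+k}(\rho^\beta)\mid\hat{\mathcal F}_t].$$

*(iii) With $w_i=\hat\omega_t^i$ and $p_i=p(\hat\xi_t^i)$,*
$$\mathbb E[\Phi(\hat\eta_{t+1})+G_{t+1}\mid\hat{\mathcal F}_t]\le(1-c\tau)\Phi(\hat\eta_t)+C\varepsilon^\beta\big(\hat\eta_t(\rho^\beta)+\varepsilon^\beta\big)\sum_iw_ip_i.\tag{13}$$

*Proof.* Part (i) follows by expanding the square in $F$, since selection is unbiased and independent across bins.

For (ii), let $\eta^\circ$ be the measure carried by the lineages that have not hit $\Gamma$. In each selection and each mutation, its two restrictions evolve conditionally independently. Selection preserves their means, and mutation applies $P_\tau^\circ$ to them. The maps $\nu\mapsto F(\nu P_s^\circ)$ are concave and nonnegative. Repeated use of Jensen's inequality therefore bounds the conditional mean of $\Phi(\eta_{t+k}^\circ)$ by the first term. By (11), $\Phi(\eta_{t+k})-\Phi(\eta^\circ_{t+k})\le\kappa^2J\eta_{t+k}(\rho^\beta)$.

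For (iii), take $k=1$ and use (i) and (12). By the strong Markov property,
$$\mathbb E_x[\rho(X_\tau)^q;\ \Gamma\text{ is hit by time }\tau]\le C\varepsilon^qp(x),\qquad q\in\{\beta,2\beta\}.$$
Also $K\rho^\beta\le\rho^\beta+C\varepsilon^\beta$. Expand $J\eta_{t+1}(\rho^\beta)$ over pairs of particles and use their independence. ∎

### 5.5. Rounding and resonance

We must pay for the last term in (13). Call step $t$ *thin* if $w_i\rho(\hat\xi_t^i)^\beta<\varepsilon^a$ for all $i$.

Suppose the step is not thin. Name the bins so that a child maximizing $w_i\rho(\hat\xi_t^i)^\beta$ lies in $A$. Let $w_A$ be its weight and $S$ its value of $\rho$. Then $w_A\ge c\varepsilon^a$ and $S\ge\varepsilon^{a/\beta}$.

Put $\Delta=\varepsilon^{2a}$. Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We now define $D_t$ as in (9), but with the smooth functions
$$g_{u,m}=1_u\,\chi(\rho/\Delta-m),\qquad u\in\{A,B\},\quad m\ge1.$$
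At most $C/\Delta$ of them are nonzero, and $\|\mathcal Lg_{u,m}\|\le C\Delta^{-2}$. By (7),
$$\bar D_t:=\mathbb E\Big[\sum_{j=1}^5D_{t+j}\,\Big|\,\hat{\mathcal F}_t\Big]\quad\text{satisfies}\quad\langle\bar D_t\rangle\le C\tau\varepsilon^{-6a}+o(1).\tag{14}$$

Since $S/\Delta\to\infty$ as $\tau\to0$, some interval $[(m-1)\Delta,(m+2)\Delta]\subset(S/2,S)$ contains the $\rho$-value of no child. Fix such an $m$. Call a particle *far* if it is in $A$ and has $\rho>m\Delta$. The far weight is $\hat\eta_t(g_{A,m})\ge w_A$.

There is one configuration in which a particle can cross repeatedly without disturbing the far weight. Put
$$y=\frac1{N-1},\qquad\delta=N^{-5}.$$
Call a child $i$ that is not far *resonant* if both bins are occupied, every child in $A$ other than $i$ is far, and $|w_i-y|\le2\delta$.

Say that a particle *stays* in a mutation if it ends in its own bin, within $\varepsilon$ of its start. This has probability at least $c$. Say that it *crosses* if it ends in the other bin, within $\varepsilon$ of $\Gamma$. From $x$ this has probability at least $c\,p(x)$, by the strong Markov property and the Gaussian lower bound.

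**Lemma 4.** *If step $t$ is not thin, and child $i$ is neither far nor resonant, then $\bar D_t\ge c_N\varepsilon^{6a}w_ip_i$.*

*Proof.* Call $i$ the shuttle. Consider the event that, in each of the next five steps, the shuttle crosses, all other particles stay, and the shuttle has a child, which becomes the new shuttle.

A parent of weight $w$ has a child with probability at least $w$. Each bin keeps at least half its weight in each of these steps. So after the first step the shuttle weighs at least $c_N\varepsilon^a$. The event therefore has probability at least $c_N\varepsilon^{4a}w_ip_i$.

On this event, $g_{A,m}$ takes only the values $0$ and $1$ at the particles, and the far weight changes only in selections. It suffices to show that one of the five selections changes it by at least $\delta w_A$. Suppose not. Then the far weight remains at least $w_A/2$. Write $n=n_A$, and consider the two kinds of step.

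*Exit.* Suppose both bins are occupied, the shuttle is in $A$, and $k$ of the $n$ particles of $A$ are far. Let $w$ be their common weight. After the shuttle leaves, the common weight is $(n-1)w/n$. If $k'$ children are far, the far weight changes by
$$\frac wn\,|k'(n-1)-kn|.$$
A nonzero change is at least $w_A/(2n^2)$, which is excluded. Since $1\le k\le n-1$, we get $k=n-1$ and $k'=n$.

*Entry followed by an exit.* Suppose the shuttle is in $B$ with weight $w'$, while $A$ has $k$ far particles and common weight $w$. The exit that follows shows that $n-1$ particles are far after the entry. Thus
$$|(n-1)(w+w'/n)-kw|<\delta w_A.$$
This forces $k\ge n-1$. If $k=n-1$, then $w'<2\delta$. If $k=n$, the identity $nw+n_Bw'=1$ gives $|w'-y|<\delta$.

There are three initial situations.

1. *Both bins are occupied and $i\in A$.* The first exit shows that all other children in $A$ were far, and that all particles of $A$ are far afterwards. The next entry gives $|w'-y|<\delta$. Since $(n-1)w_i+n_Bw'=1$, we get $|w_i-y|\le2\delta$. So $i$ is resonant. This argument uses three steps.

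2. *The child $i$ is in $B$.* If $k=n$, then $i$ is resonant. If $k=n-1$, then $B$ weighs less than $2N\delta$, before and after the first step. But situation 1, applied after that step, shows that $B$ weighs $(n_B-1)y+O(N\delta)$. So $k=n-1$ is impossible. This argument uses four steps.

3. *The bin $B$ is empty.* After the first step, $B$ weighs $1/N$. Situation 2 then shows that it weighs $n_By+O(N\delta)$, which is impossible.

In each situation we contradict the assumption that $i$ is not resonant. ∎

### 5.6. Drift of the potential

**Proposition 1.** *Let $N\ge N_0$. For each $t\ge1$ there is an $\hat{\mathcal F}_t$-measurable integer $k$, with $1\le k\le1/\tau$, such that*
$$\mathbb E\Big[\Phi(\hat\eta_{t+k})+c\tau\sum_{j=0}^{k-1}\Phi(\hat\eta_{t+j})\,\Big|\,\hat{\mathcal F}_t\Big]\le\Phi(\hat\eta_t)+e_t,\tag{15}$$
*where $e_t=C_N\big(\varepsilon^{\beta+a}\hat\eta_t(p)+\varepsilon^{\beta-6a}\bar D_t+\tau^2\big)$.*

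*Proof.* Except in Case 3 below, we take $k=1$ and use (13).

At a thin step, $\hat\eta_t(\rho^\beta)\le N\varepsilon^a$, and (15) follows. At other steps, far children have $p_i\le\tau^2$, and Lemma 4 handles the children that are neither far nor resonant. We may therefore assume that a resonant child exists.

The children in its bin weigh $y+O(\delta)$. The children in the other bin $u$ weigh $(n_u-1)y/n_u+O(\delta)$, because the total weight is $1$. In particular, all weights are comparable to $1/N$. So every child has $\rho\le CS$, and $F(\hat\eta_t^A)\ge cS^\beta$.

Let $s$ be the second largest value of $\rho$ among the children in $B$, counted with multiplicity. Let $R$ be a large constant depending on $N$, fixed by Cases 2 and 3.

**Case 1: $s\le R\varepsilon$.** It suffices to show that $\bar D_t\ge c_N\varepsilon^{6a}$.

If the resonant child is in $A$, then no child in $B$ is resonant. Apply Lemma 4 to a child in $B$ with $\rho\le R\varepsilon$, for which $w_ip_i\ge c_N$.

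Otherwise, all children in $A$ are far. With probability at least $c_N$, two children of $B$ cross and all other children stay. With $n=n_A$, the expected number of far children at the next selection is then
$$\frac{n(n-1)}{n+1}+O(N^2\delta)=n-2+\frac2{n+1}+O(N^{-3}).$$
This is at least $1/N$ away from the integers, so $D_{t+1}\ge c_N$ on this event.

**Case 2: $s>R\varepsilon$, and at least two children in $B$ have $\rho<s/2$.** Let $i$ be any resonant child. With probability at least $c_Np_i$, it crosses and all others stay. Among the particles that stayed in $B$, one then has $\rho\ge0.9s$ and another has $\rho\le0.6s$.

Choose an interval $I\subset[0.6s,0.9s]$ of length $s/(4N)$ that contains no $\rho$-value from $B$. Let $j$ be the number of parents in $B$ above $I$, so that $1\le j\le n_B-2$. Their expected number of children is
$$j+\frac j{n_B-1}\quad\text{if $i$ started in $B$},\qquad j-\frac j{n_B}+O(N^{-3})\quad\text{if $i$ started in $A$}.$$
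Both numbers are at least $1/N$ away from the integers. So selection changes the weight of this group by at least $c_N$.

On $I$, the function $z\mapsto(\hat\eta_{t+1}^B-\eta_{t+1}^B)(\rho\wedge z)$ is affine, and its slope is that change. The integral of its square over $I$ is therefore at least $c_Ns^3$. Since $F(\eta_{t+1}^A)\ge cS^\beta$ on our event,
$$\mathbb E[G_{t+1}\mid\hat{\mathcal F}_t]\ge c_NS^\beta s^\beta\max_{i\text{ resonant}}p_i,$$
with $c_N$ independent of $R$. The resonant children contribute at most $CS^\beta\varepsilon^\beta\max_{i\text{ resonant}}p_i$ to the last term of (13). For large $R$, the term $G_{t+1}$ pays for this.

**Case 3: $s>R\varepsilon$, and at most one child in $B$ has $\rho<s/2$.** Now the children in $B$ with $\rho\in[s/2,s]$ have total weight at least $1/4$. All but at most two children in the ensemble have $\rho\ge cs$.

Let $b$ be a small constant independent of $N$, and take $R\ge b^{-1/2}$. Put $k=\lfloor bs^2/\tau\rfloor$, so that $bs^2/2\le k\tau\le bs^2\le1$.

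A path started with $\rho\in[s/2,s]$ keeps $\rho\in[s/4,2s]$ for time $k\tau$ with probability at least $1/2$. At such starting points, Dynkin's formula and (10) give $\rho^\beta-P_{k\tau}^\circ\rho^\beta\ge cbs^\beta$. Apply the first inequality of (12) on $B$ and the second on $A$ to obtain
$$F(\hat\eta_t^AP_{k\tau}^\circ)F(\hat\eta_t^BP_{k\tau}^\circ)\le(1-ck\tau)\Phi(\hat\eta_t)-cb\,s^\beta S^\beta.\tag{16}$$

A child with $\rho\ge cs$ hits $\Gamma$ within time $k\tau$ with probability at most $Ce^{-c/b}$. The other children have total weight at most $C/N$. By Jensen's inequality and (4),
$$\mathbb E[J^2\mid\hat{\mathcal F}_t]\le Cs^{2\beta}(N^{-1}+e^{-c/b}),\qquad\mathbb E[\eta_{t+k}(\rho^\beta)^2\mid\hat{\mathcal F}_t]\le CS^{2\beta}.$$
So the last term in Lemma 3(ii) is at most
$$Cs^\beta S^\beta(N^{-1}+e^{-c/b})^{1/2}.\tag{17}$$

None of the constants in (16) and (17) depends on $N$. Choose $b$ small, and then $N_0$ large, so that (17) is at most the amount $cb\,s^\beta S^\beta$ subtracted in (16). Lemma 3 gives
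$$\mathbb E[\Phi(\hat\eta_{t+k})\mid\hat{\mathcal F}_t]\le(1-ck\tau)\Phi(\hat\eta_t).$$

The bound (17) also holds with any $j<k$ in place of $k$. Since $\Phi(\hat\eta_t)\ge cs^\beta S^\beta$, we get $\mathbb E[\Phi(\hat\eta_{t+j})\mid\hat{\mathcal F}_t]\le C\Phi(\hat\eta_t)$ for these $j$. This proves (15). ∎

### 5.7. Proof of the collapse theorem

*Proof of Theorem 2.* Define stopping times by $t_0=1$ and $t_{l+1}=t_l+k$, where $k$ is given by Proposition 1 at step $t_l$. Sum (15) over those $l$ with $t_l<T$, and take expectations. Since $\Phi$ is bounded and nonnegative, and $e_t\ge0$,
$$c\tau\langle\Phi(\hat\eta_t)\rangle\le\langle e_t\rangle+o(1).$$
Using $\mu(p)\le C\varepsilon$ and (14), we obtain
$$\langle\Phi(\hat\eta_t)\rangle\le C_N\big(\varepsilon^{\beta+a-1}+\varepsilon^{\beta-12a}+\tau\big)+o(1)\le C_N\varepsilon^{1/30}+o(1).$$

Selection preserves bin weights. So for any $z>0$, (11) gives
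$$\omega_t(A)\omega_t(B)\le\hat\eta_t(\rho\le z)+Cz^{-2\beta}\Phi(\hat\eta_t).$$
Since $\mu(\rho\le z)\le Cz$, the choice $z=\varepsilon^{1/90}$ proves (2).

Finally, let $f=1_B$ and $H=h+Kh$, so that $\|H\|\le C$. For every probability measure $\eta$,
$$\big|\eta\big((f-\mu(f))H\big)-\eta(f-\mu(f))\,\eta(H)\big|=|\operatorname{Cov}_\eta(1_B,H)|\le2\|H\|\,\eta(A)\eta(B).$$
Set $\eta=\eta_t$ and average. The first term inside the absolute value averages to $s_\tau^2(f)+o(1)$ by unbiasedness. The second averages to $\sigma_T^2(f)+o(1)$ by (5). Thus (2) implies (3). ∎
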